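# A short convergence proof for distributed online least squares with growing dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed least squares algorithm with growing dimension that Gan and Liu proposed for stochastic regression with infinitely many parameters. Their almost sure error bound is derived from a stacked error equation, with separate estimates at the instants when the dimension increases. We give a short proof that needs neither. It rests on one deterministic inequality, obtained by completing squares, which is applied once to the noise-free outputs and once to the noise. The regressors may be dependent and unbounded, and the noise assumption is unchanged. The regret bound of Gan and Liu follows from the same estimate. Two examples show what is required of the graph and of the truncation term.

**Key words.** distributed estimation, recursive least squares, growing dimension, almost sure convergence, regret

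## 1. Introduction

In distributed estimation, a group of agents identifies a common parameter from local measurements and from messages exchanged with neighbors. The network can succeed even when no single agent has sufficiently informative data. A basic instance is the stochastic regression model
$$
y_{k+1,i}=\Theta^\top\phi_{k,i}+w_{k+1,i},\qquad i=1,\dots,n, \tag{1.1}
$$
in which the regressors may depend on past observations, as they do under feedback.

For one agent and finitely many parameters, Lai and Wei [10] bounded the least squares (LS) error almost surely in terms of the extreme eigenvalues of the information matrix. Xie, Zhang and Guo [12] extended this bound to networks that fuse estimates by covariance intersection. Large regression models were studied for a single agent by Dai, Wang and Guo [5]. Gan, Xie, Liu and Zhang [7] treated infinitely many parameters over a network, with an algorithm that reprocesses past data.

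Gan and Liu [6] then gave a fully online algorithm, which at time $t$ estimates the first $p_t$ rows of $\Theta$. Their main theorem [6, Section 4.3] states that if the excitation level $\lambda_{\min}(t)$ tends to infinity, then
$$
\|\hat\Theta'_{t,i}-\Theta\|^2=O\Bigg(\frac{1}{\lambda_{\min}(t)}\Big[p_t\log r_t+\sum_{j=1}^n\sum_{k=1}^t\|\epsilon_{k,j}\|^2\Big]+\gamma_t\Bigg)\quad\text{a.s.} \tag{1.2}
$$
The notation is recalled in Sections 2 and 3. The proof in [6] stacks the errors of all agents into one equation with Kronecker products. It expands a Lyapunov function separately for $p_k=p_{k-1}$ and $p_k>p_{k-1}$, and then estimates the eight resulting terms. It also imports a block matrix inequality and a determinant estimate from [12]. We know of no other proof of (1.2).

This paper makes the following contributions.

- We prove (1.2) without an error equation or a case distinction. Padding all past quantities to the current dimension turns the algorithm into one of fixed dimension. Completing squares then gives a loss inequality valid for arbitrary outputs.
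- We apply that inequality to the signal and to the noise separately. The signal part is deterministic, and the noise part reduces to a scalar martingale estimate. No cross terms between noise, truncation error and newly activated parameters arise.
- The bound we obtain holds for every dimension sequence and needs no excitation condition. It implies (1.2) and the regret bound of [6]. This extra generality matters, because the condition $\lambda_{\min}(t)\to\infty$ turns out to force $p_t$ to be eventually constant.

Several ingredients are known. For one agent, the loss inequality is the ridge regression identity of Zhdanov and Vovk [13, Theorem 1], which is implicit in Azoury and Warmuth [1]. Averaged quadratic costs are used in [7] to derive the diffusion algorithm, and the effect of covariance intersection on quadratic errors is familiar from distributed filtering [2]. The log-determinant argument and the use of martingale convergence follow [10, 12]. Deducing martingale bounds from deterministic regret inequalities is a theme of [3, 11]. Zero-padded regressors already appear in [6], in the description of the information matrix. What is new is the way these ideas are combined to replace the analysis of [6].

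Section 2 describes the problem and Section 3 recalls the algorithm. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Matrix theory

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a positive definite $H$, put
$$
|X|_H^2=\operatorname{tr}(X^\top HX),\qquad |X|=|X|_I\ge\|X\|.
$$
The symbol $\sum_{k,i}$ stands for $\sum_{k=1}^t\sum_{i=1}^n$. Asymptotic statements refer to $t\to\infty$. The constants in $O(\cdot)$, and the constant $C$ (which may change from line to line), can depend on the sample path but not on $t$.

We need only the following textbook facts [9].

**Lemma 2.1.** *The function $\log\det$ is concave on positive definite matrices. If $P>0$, $b=(1+\varphi^\top P\varphi)^{-1}$ and $\bar P=P-bP\varphi\varphi^\top P$, then*
$$
\bar P^{-1}=P^{-1}+\varphi\varphi^\top,\quad \det\bar P^{-1}=b^{-1}\det P^{-1},\quad \bar P\varphi=bP\varphi,\quad \varphi^\top\bar P\varphi=1-b .
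$$

### 2.2. Communication topology

The agents are the vertices of a digraph $\mathcal G$ with nonnegative weight matrix $\mathcal A=[a_{ij}]$. Agent $i$ receives from agent $j$ exactly when $a_{ij}>0$. The rows of $\mathcal A$ sum to one, and $\mathcal G$ is *balanced* if the columns do too. We write $D\ge1$ for the diameter of $\mathcal G$. As in [12], $D=1$ for a single agent.

### 2.3. System model

In (1.1), the output and the noise lie in $\mathbb R^m$, and $\phi_{k,i}$ has entries $\phi^{[q]}_{k,i}$, $q\ge1$. The rows $\Theta^{[q]}$ of $\Theta\in\mathbb R^{\infty\times m}$ satisfy
$$
\sum_{q\ge1}\|\Theta^{[q]}\|<\infty. \tag{2.1}
$$
Let $\{p_k\}$ be a nondecreasing sequence of positive integers with $p_k=O(k)$. Let $\varphi_{k,i}$ and $\Theta(k)$ consist of the first $p_k$ rows of $\phi_{k,i}$ and $\Theta$. As in [6], the truncation errors are measured by
$$
\epsilon_{k,i}^\top=\sum_{q>p_{k-1}}\phi^{[q]}_{k,i}\Theta^{[q]},\qquad
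\epsilon_{k,i}'^{\top}=\sum_{q>p_{k}}\phi^{[q]}_{k,i}\Theta^{[q]},\qquad
\gamma_k=\Big(\sum_{q>p_k}\|\Theta^{[q]}\|\Big)^2 .
$$

## 3. Distributed estimation algorithm

**Algorithm 1** (Gan and Liu [6]). Start from $P_{0,i}=I_{p_0}$ and any $\hat\Theta_{0,i}\in\mathbb R^{p_0\times m}$. At time $k\ge1$, enlarge $\hat\Theta_{k-1,i}$ by zero rows and $P_{k-1,i}$ by an identity block to dimension $p_k$. Call the results $\hat\Theta^*_{k-1,i}$ and $P^*_{k-1,i}$.

*Step 1 (local update).*
$$
\begin{aligned}
b_{k,i}&=(1+\varphi_{k,i}^\top P^*_{k-1,i}\varphi_{k,i})^{-1},\qquad
\nu_{k,i}=y_{k+1,i}-\hat\Theta^{*\top}_{k-1,i}\varphi_{k,i},\\
\bar\Theta_{k,i}&=\hat\Theta^*_{k-1,i}+b_{k,i}P^*_{k-1,i}\varphi_{k,i}\nu_{k,i}^\top,\\
\bar P_{k,i}&=P^*_{k-1,i}-b_{k,i}P^*_{k-1,i}\varphi_{k,i}\varphi_{k,i}^\top P^*_{k-1,i}.
\end{aligned}
$$

*Step 2 (fusion).*
$$
P_{k,i}^{-1}=\sum_j a_{ij}\bar P_{k,j}^{-1},\qquad
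P_{k,i}^{-1}\hat\Theta_{k,i}=\sum_j a_{ij}\bar P_{k,j}^{-1}\bar\Theta_{k,j}.
$$

The estimate $\hat\Theta'_{t,i}$ of $\Theta$ is $\hat\Theta_{t,i}$ followed by infinitely many zero rows.

**Padding convention.** Given a horizon $t$, we do all the enlarging in advance. For every $k\le t$, extend $\varphi_{k,i},\hat\Theta_{k,i},\bar\Theta_{k,i}$ by zeros, and $P_{k,i},\bar P_{k,i}$ by an identity block, to dimension $p_t$. We keep the same symbols.

Step 1 leaves the added blocks unchanged because $\varphi_{k,i}$ vanishes there. Step 2 leaves them unchanged because $\sum_ja_{ij}=1$. Hence *the padded quantities obey Algorithm 1 with the stars deleted*, and $b_{k,i}$ and $\nu_{k,i}$ do not depend on $t$.

Under this convention,
$$
\Theta^\top\phi_{k,i}=\Theta(t)^\top\varphi_{k,i}+\epsilon'_{k,i}\qquad(k\le t), \tag{3.1}
$$
and the remaining quantities in (1.2) are
$$
r_t=1+\sum_{k,i}\|\varphi_{k,i}\|^2,\qquad
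\lambda_{\min}(t)=\lambda_{\min}\Big(I_{p_t}+\sum_{k=1}^{t-D}\sum_{i=1}^n\varphi_{k,i}\varphi_{k,i}^\top\Big).
$$
By Lemma 2.1, $P_{k,i}^{-1}=\sum_ja_{ij}(P_{k-1,j}^{-1}+\varphi_{k,j}\varphi_{k,j}^\top)$. Iterating gives
$$
P_{t,i}^{-1}=I+\sum_{k,j}(\mathcal A^{t-k+1})_{ij}\,\varphi_{k,j}\varphi_{k,j}^\top,
\qquad\text{so}\qquad I\le P_{t,i}^{-1}\le r_tI. \tag{3.2}
$$

## 4. The Main results

### 4.1. Assumptions

**Assumption 4.1.** There is a filtration $\{\mathcal F_k\}$ such that, for each $i$, $\varphi_{k,i}$ is $\mathcal F_k$-measurable and $\{w_{k,i},\mathcal F_k\}$ is a martingale difference sequence. For some $\beta>2$,
$$
\sup_k\mathbb E_k\|w_{k+1,i}\|^\beta<\infty\quad\text{a.s.},\qquad\text{where }\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k].
$$

**Assumption 4.2.** The graph is balanced and strongly connected, and all entries of $\mathcal A^{D+1}$ are positive.

**Remark 4.1.** These are the assumptions used in [6]. There, positivity of $\mathcal A^\ell$ for all $\ell\ge D$ is recorded as a consequence of strong connectivity [6, Remark 4.2]. That is correct under the usual convention $a_{ii}>0$, which is explicit in [7], since a shortest path can then be lengthened by loops. We state the property that is needed. Nothing is lost: Example 5.1 shows that (1.2) fails on every graph that lacks it.

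### 4.2. Key lemmas

The first lemma is deterministic and does not use the model (1.1).

**Lemma 4.1.** *Let $\mathcal G$ be balanced, and run Algorithm 1 with arbitrary regressors, outputs and initial estimates. For every $t$ and every $X\in\mathbb R^{p_t\times m}$,*
$$
\sum_i|X-\hat\Theta_{t,i}|^2_{P_{t,i}^{-1}}+\sum_{k,i}b_{k,i}\|\nu_{k,i}\|^2
\le\sum_i|X-\hat\Theta_{0,i}|^2+\sum_{k,i}\|y_{k+1,i}-X^\top\varphi_{k,i}\|^2. \tag{4.1}
$$
*Moreover,*
$$
\sum_{k,i}(1-b_{k,i})\le np_t\log r_t. \tag{4.2}
$$

*Proof.* Consider one local update and drop the indices. We have
$$
|X-\bar\Theta|^2_{\bar P^{-1}}+b\|\nu\|^2=|X-\hat\Theta|^2_{P^{-1}}+\|y-X^\top\varphi\|^2. \tag{4.3}
$$
Indeed, put $Z=X-\hat\Theta$, so that $X-\bar\Theta=Z-\bar P\varphi\nu^\top$ and $y-X^\top\varphi=\nu-Z^\top\varphi$. By Lemma 2.1, both sides of (4.3) equal $|Z|^2_{\bar P^{-1}}-2\varphi^\top Z\nu+\|\nu\|^2$.

Step 2 says that the two functions
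$$
X\mapsto|X-\hat\Theta_{k,i}|^2_{P_{k,i}^{-1}}\qquad\text{and}\qquad X\mapsto\sum_ja_{ij}|X-\bar\Theta_{k,j}|^2_{\bar P_{k,j}^{-1}}
$$
have the same quadratic and linear terms, so they differ by a constant. The first vanishes at $\hat\Theta_{k,i}$ and the second is nonnegative. Hence the first is at most the second, and (4.3) gives
$$
|X-\hat\Theta_{k,i}|^2_{P_{k,i}^{-1}}\le\sum_ja_{ij}\Big(|X-\hat\Theta_{k-1,j}|^2_{P_{k-1,j}^{-1}}+\|y_{k+1,j}-X^\top\varphi_{k,j}\|^2-b_{k,j}\|\nu_{k,j}\|^2\Big).
$$
Similarly, Step 2, Lemma 2.1 and $-\log b\ge1-b$ give
$$
\log\det P_{k,i}^{-1}\ge\sum_ja_{ij}\big(\log\det P_{k-1,j}^{-1}+1-b_{k,j}\big).
$$
Sum each of these inequalities over $i$, using $\sum_ia_{ij}=1$, and then over $k$, using $P_{0,i}=I$. The first yields (4.1). The second yields (4.2), since $\log\det P_{t,i}^{-1}\le p_t\log r_t$ by (3.2). ∎

The only probabilistic result we cite is Chow's convergence theorem [4], [8, Theorem 2.17]:

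> Let $1\le\rho\le2$, and let $\eta_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E_k\eta_k=0$. If $\sum_k\mathbb E_k|\eta_k|^\rho<\infty$ a.s., then $\sum_k\eta_k$ converges a.s.

Unconditional integrability is not needed here. Multiplying $\eta_k$ by the indicator of $\{\mathbb E_k|\eta_k|^\rho\le1\}$ makes it integrable and changes only finitely many terms.

**Lemma 4.2.** *Let $w_k=w_{k,i}$ satisfy Assumption 4.1, and let $b_k\in[0,1]$ and $g_k\in\mathbb R^m$ be $\mathcal F_k$-measurable. Almost surely, for all $t$,*
$$
\sum_{k=1}^t\big(\|w_{k+1}\|^2-b_k\|w_{k+1}-g_k\|^2\big)\le C+C\sum_{k=1}^t(1-b_k)-\frac12\sum_{k=1}^tb_k\|g_k\|^2 .
$$

*Proof.* The sequence $\sigma_k^2=\mathbb E_k\|w_{k+1}\|^2$ is a.s. bounded. The $k$th summand on the left equals $(1-b_k)\sigma_k^2-b_k\|g_k\|^2$ plus the two martingale differences
$$
2b_kg_k^\top w_{k+1}\qquad\text{and}\qquad(1-b_k)\big(\|w_{k+1}\|^2-\sigma_k^2\big).
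$$
Let $\xi_k$ be either of them. Put $u_k=1-b_k+b_k\|g_k\|^2$ and $U_k=1+u_1+\dots+u_k$. Then $\mathbb E_k|\xi_k|^\rho\le Cu_k$, with $\rho=2$ for the first and $\rho=\min\{2,\beta/2\}>1$ for the second.

Since $\sum_ku_kU_k^{-\rho}\le\int_1^\infty x^{-\rho}dx<\infty$, Chow's theorem shows that $\sum_k\xi_k/U_k$ converges a.s. Therefore $\sum_{k\le t}\xi_k=o(U_t)+O(1)$, by Kronecker's lemma if $U_t\to\infty$ and by Abel's test otherwise. The two martingale sums together are thus at most $U_t/2+C$, which proves the claim. ∎

We now apply (4.1) twice. Set
$$
B_t=1+p_t\log r_t+\sum_{k,i}\|\epsilon'_{k,i}\|^2 .
$$

**Lemma 4.3.** *For the model (1.1), (2.1) on a balanced graph, Assumption 4.1 implies*
$$
\sum_i|\Theta(t)-\hat\Theta_{t,i}|^2_{P_{t,i}^{-1}}+\sum_{k,i}b_{k,i}\|\nu_{k,i}-w_{k+1,i}\|^2\le CB_t\quad\text{for all }t,\ \text{a.s.}
$$

*Proof.* The quantities $P_{k,i}$, $\bar P_{k,i}$ and $b_{k,i}$ depend only on the regressors, so the algorithm is linear in the outputs and initial estimates. Hence $\hat\Theta=\hat\Theta^{S}+\hat\Theta^{N}$ and $\nu=\nu^S+\nu^N$, where $S$ and $N$ denote the following two runs.

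Run $S$ has outputs $\Theta^\top\phi_{k,i}$ and the given initial estimates. Taking $X=\Theta(t)$ in (4.1), and using (2.1) and (3.1), we get
$$
\sum_i|\Theta(t)-\hat\Theta^S_{t,i}|^2_{P_{t,i}^{-1}}+\sum_{k,i}b_{k,i}\|\nu^S_{k,i}\|^2\le C+\sum_{k,i}\|\epsilon'_{k,i}\|^2 .
$$

Run $N$ has outputs $w_{k+1,i}$ and zero initial estimates. Here $\nu^N_{k,i}=w_{k+1,i}-g_{k,i}$, where $g_{k,i}=(\hat\Theta^{N}_{k-1,i})^\top\varphi_{k,i}$. Both $g_{k,i}$ and $b_{k,i}$ are $\mathcal F_k$-measurable and do not depend on $t$. Take $X=0$ in (4.1), apply Lemma 4.2 to each agent, and use (4.2). This gives
$$
\sum_i|\hat\Theta^N_{t,i}|^2_{P_{t,i}^{-1}}+\frac12\sum_{k,i}b_{k,i}\|g_{k,i}\|^2\le C(1+p_t\log r_t).
$$

Since $\nu_{k,i}-w_{k+1,i}=\nu^S_{k,i}-g_{k,i}$, the lemma follows from these two bounds and $|U-V|_H^2\le2|U|_H^2+2|V|_H^2$. ∎

### 4.3. Parameter convergence

Part (ii) of the next theorem is the main theorem of [6]. Part (iii) refers to the condition
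$$
L:=\sup_{k,i,q}|\phi^{[q]}_{k,i}|<\infty\quad\text{a.s.}, \tag{4.4}
$$
which is the form in which boundedness is used in the corollary and the regret analysis of [6].

**Theorem 4.4.** *For the model (1.1), (2.1) and Algorithm 1, under Assumptions 4.1 and 4.2, the following hold almost surely for every agent $i$.*

*(i) For all $t\ge1$,*
$$
\|\hat\Theta'_{t,i}-\Theta\|^2\le\frac{CB_t}{\lambda_{\min}(t)}+\gamma_t .
$$

*(ii) If $\lambda_{\min}(t)\to\infty$, then (1.2) holds.*

*(iii) If (4.4) holds and $r_t>1$ for some $t$, then (1.2) holds with no condition on $\lambda_{\min}(t)$.*

*Proof.* Let $a\in(0,1]$ be the smallest entry of $\mathcal A^{D+1}$. The entries of higher powers are convex combinations of entries of $\mathcal A^{D+1}$, so they are also at least $a$. Keeping only the terms $k\le t-D$ in (3.2) gives $P_{t,i}^{-1}\ge a\lambda_{\min}(t)I$. Thus
$$
\|\hat\Theta'_{t,i}-\Theta\|^2\le|\Theta(t)-\hat\Theta_{t,i}|^2+\gamma_t\le\frac{|\Theta(t)-\hat\Theta_{t,i}|^2_{P_{t,i}^{-1}}}{a\lambda_{\min}(t)}+\gamma_t,
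$$
and Lemma 4.3 proves (i).

Since $\|\epsilon'\|^2\le2\|\epsilon\|^2+2\|\epsilon-\epsilon'\|^2$, part (i) implies (1.2) whenever
$$
r_t>1\ \text{ for some }t\qquad\text{and}\qquad\sum_{k=1}^\infty\|\epsilon_{k,j}-\epsilon'_{k,j}\|^2<\infty\ \text{ for all }j. \tag{4.5}
$$

For (ii), note that $r_t\ge\lambda_{\min}(t)\to\infty$. If $p_t>p_{t-1}$, then every padded $\varphi_{k,j}$ with $k\le t-D$ has last entry zero, so $\lambda_{\min}(t)=1$. This can happen only finitely often. Hence $\epsilon_{k,j}=\epsilon'_{k,j}$ for large $k$, and (4.5) holds.

For (iii), the index sets $(p_{k-1},p_k]$ are disjoint, so
$$
\sum_k\|\epsilon_{k,j}-\epsilon'_{k,j}\|\le L\sum_q\|\Theta^{[q]}\|<\infty, \tag{4.6}
$$
and (4.5) holds again. ∎

**Remark 4.2.** The proof shows that $\lambda_{\min}(t)\to\infty$ excludes $p_t\to\infty$. Parts (i) and (iii) cover unbounded dimension, and in that setting $\epsilon'$ is the appropriate truncation error. The proof of [6, Lemma 4.3] reaches the term $\sum_{k,i}(\|\epsilon'_{k,i}\|^2+b_{k,i}\|\epsilon_{k,i}-\epsilon'_{k,i}\|^2)$, which is at least as large as ours. Its last step replaces this term by $\sum_{k,i}\|\epsilon_{k,i}\|^2$, by equating the squared norm of a sum with a sum of squared norms. Example 5.2 shows that this replacement needs a hypothesis such as (4.5).

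**Corollary 4.5.** *In the setting of Theorem 4.4, suppose that (4.4) holds and $\sum_{k\le t}\gamma_k=O(p_t\log t)$. Then*
$$
\|\hat\Theta'_{t,i}-\Theta\|^2=O\Big(\frac{p_t\log t}{\lambda_{\min}(t)}\Big)\quad\text{a.s.}
$$

*Proof.* We have $\|\epsilon'_{k,i}\|^2\le L^2\gamma_k$ and $r_t\le1+nL^2tp_t$, so $B_t=O(p_t\log t)$. A smallest eigenvalue is at most any diagonal entry, so $\lambda_{\min}(t)\le1+nL^2t$. Since $t\gamma_t\le\sum_{k\le t}\gamma_k$, we get $\gamma_t\lambda_{\min}(t)=O(p_t\log t)$. Now apply Theorem 4.4(i). ∎

**Remark 4.3.** The corollary covers the two decay regimes of [6].

- If $\|\Theta^{[q]}\|=O(\tau^q)$ with $0<\tau<1$, and $p_k\ge\log k/(-2\log\tau)-O(1)$, then $\gamma_k=O(1/k)$.
- If $\|\Theta^{[q]}\|=O(q^{-\kappa})$ with $\kappa>1$, and $p_k\asymp k^\alpha$ with $1/(2\kappa-1)\le\alpha\le1$, then $\gamma_k=O(k^{\alpha-1})$.

### 4.4. Regret analysis

The predictor and the regret of [6] are
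$$
\hat y_{k+1,i}=\hat\Theta_{k-1,i}^{*\top}\varphi_{k,i},\qquad R_{k,i}=\|\mathbb E_ky_{k+1,i}-\hat y_{k+1,i}\|^2 .
$$
As in the regret proof of [6], the tail $\epsilon_{k,i}$ is taken to be $\mathcal F_k$-measurable in this subsection. This was not needed above.

**Theorem 4.6.** *On a balanced graph, Assumption 4.1 and (4.4) imply*
$$
\sum_{k,i}R_{k,i}=O\Big(p_t^2\log t+p_t\sum_{k,i}\|\epsilon_{k,i}\|^2\Big)\quad\text{a.s.}
$$

*Proof.* We have $R_{k,i}=\|\nu_{k,i}-w_{k+1,i}\|^2$. Since $P^*_{k-1,i}\le I$, we also have $b_{k,i}^{-1}\le1+L^2p_t$ for $k\le t$. Lemma 4.3 therefore gives $\sum_{k,i}R_{k,i}=O(p_tB_t)$. It remains to use $\log r_t=O(\log t)$ and (4.6). ∎

## 5. Examples

The following examples support Remarks 4.1 and 4.2 and play no part in the proofs. In both, $m=1$, and the noise and initial estimates are zero. The linear terms of (4.3) give $\bar P^{-1}\bar\Theta=P^{-1}\hat\Theta+\varphi y$, and hence
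$$
P_{t,i}^{-1}\hat\Theta_{t,i}=\sum_{k,j}(\mathcal A^{t-k+1})_{ij}\,\varphi_{k,j}\,y_{k+1,j}. \tag{5.1}
$$

**Example 5.1** (positivity of $\mathcal A^{D+1}$ is necessary). Suppose that $(\mathcal A^{D+1})_{ij}=0$ for some $i,j$. This happens, for instance, for two agents with $a_{12}=a_{21}=1$, although that graph is balanced and strongly connected.

Take $p_k=1$ and $\Theta=(1,0,0,\dots)^\top$. Let all regressor entries vanish except $\phi^{[1]}_{k,j}$ at the times $k_\ell=\ell(D+1)$, $\ell\ge1$. Choose these so that $r_{k_\ell}=2^{3^\ell}$. Then all truncation errors vanish and $\lambda_{\min}(t)\to\infty$.

At $t=k_\ell+D$ we have $\lambda_{\min}(t)=r_t$. The sample from time $k_\ell$ has weight zero in (3.2), so $P_{t,i}^{-1}\le r_t^{1/3}$. By (3.2) and (5.1), $1-\hat\Theta_{t,i}=P_{t,i}$. The squared error is thus at least $r_t^{-2/3}$, whereas (1.2) would make it $O(r_t^{-1}\log r_t)$.

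**Example 5.2** ($\epsilon'$ cannot be replaced by $\epsilon$ in Theorem 4.4(i)). Let $\Theta^{[q]}=1/q!$ and $p_0=1$. Divide time into consecutive stages $q=2,3,\dots$. Stage $q$ lasts $q+D$ steps, during which $p_k=q$. Writing $\mathbf e_s$ for the coordinate vectors, let every agent receive in turn the regressors
$$
(q!)^2\big(\mathbf e_q-(q+1)\mathbf e_{q+1}\big),\quad(q!)^2\mathbf e_1,\ \dots,\ (q!)^2\mathbf e_{q-1},
$$
followed by $D$ zero vectors. The first regressor of each stage produces the output $0$, and $\epsilon_{k,i}=0$ at all times. Every truncated regressor is a multiple of a coordinate vector, so all $P_{k,i}$ are diagonal.

Let $t$ be the last instant of stage $q$. The only truncated regressors involving coordinate $q$ came with output $0$. By (5.1), the $q$th entry of $\hat\Theta_{t,i}$ is zero, so the squared error is at least $(q!)^{-2}$. On the other hand,
$$
\lambda_{\min}(t)\ge(q!)^4,\qquad p_t\log r_t=O(q^2\log q),\qquad\gamma_t\le(q\cdot q!)^{-2}.
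$$
The right side of (1.2) is therefore $o((q!)^{-2})$ along these instants.

## 6. Concluding Remarks

The error and regret bounds of Gan and Liu follow from one loss inequality, a log-determinant bound and Chow's theorem. Growth of the dimension needs no separate analysis, because a coordinate that is not yet active behaves exactly like an active coordinate whose regressor is zero. Connectivity enters only at the last step, through the lower bound on the information matrix. Since $\lambda_{\min}(t)$ returns to $1$ at every increase of the dimension, it would be useful to find an excitation measure better suited to the case $p_t\to\infty$.

## References

1. K. S. Azoury and M. K. Warmuth, *Relative loss bounds for on-line density estimation with the exponential family of distributions*, Mach. Learn., 43 (2001), pp. 211–246.
2. G. Battistelli and L. Chisci, *Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability*, Automatica, 50 (2014), pp. 707–718.
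3. F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, *Self-normalized martingales and uniform regret bounds for linear regression*, arXiv:2605.01628, 2026.
4. Y. S. Chow, *Local convergence of martingales and the law of large numbers*, Ann. Math. Statist., 36 (1965), pp. 552–558.
5. R. Dai, F. Wang, and L. Guo, *Adaptive learning of large regression models*, Acta Automatica Sinica, 51 (2025), pp. 2256–2268.
6. D. Gan and Z. Liu, *Distributed online learning with growing dimensions for stochastic large regression*, arXiv:2610.39197, 2026.
7. D. Gan, S. Xie, Z. Liu, and X. Zhang, *Distributed adaptive estimation for stochastic large regression models*, arXiv:2604.25468, 2026.
8. P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.
9. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
10. T. L. Lai and C. Z. Wei, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist., 10 (1982), pp. 154–166.
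11. A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, in Proceedings of the Conference on Learning Theory, 2017.
12. S. Xie, Y. Zhang, and L. Guo, *Convergence of a distributed least squares*, IEEE Trans. Automat. Control, 66 (2021), pp. 4952–4959; see also arXiv:1912.11686.
13. F. Zhdanov and V. Vovk, *Competing with Gaussian linear experts*, arXiv:0910.4683, 2009.
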